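# Revisiting Variables Versus Processors: $n^k$ Processors Need Only $k+2$ Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel time equals the depth of a first-order induction, but the corresponding account of parallel hardware is loose by a square. A definition with $v$ variables can be evaluated by $n^v$ processors, whereas Immerman's 1989 simulation of $n^k$ processors uses $2k+2$ variables. We remove the factor of two. A priority concurrent-write machine with $O(n^k)$ processors, logarithmic word length, and running time $t\le n^{1/2-\eta}$ is captured by an induction of depth $O(t)$ with $k+2$ variables. With $O(n^k)$ memory cells, $k+2$ variables suffice to iterate the machine for any length of time, and $k+1$ do not. The proof parallels a principle from the study of padded transformers: The resource to track is *volume*, the product of width and precision. It also reduces the size of the Stockmeyer–Vishkin simulation of $P$ processors by circuits from quadratic in $P$ to $P^{1+\varepsilon}$, at constant depth per step.

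## 1 Introduction

Descriptive complexity measures computation by the logical resources needed to define its result. For parallel time, the translation is exact: Time on a concurrent-read, concurrent-write machine (CRAM) equals inductive depth up to a constant factor (Immerman, 1989). The number of variables should similarly measure hardware, since $k$ variables over an $n$-element universe name $n^k$ processors. However, the known translations are

$$\mathsf{IND}[t]\text{-}\mathsf{VAR}[k]\ \subseteq\ \mathsf{CRAM}[t]\text{-}\mathsf{PROC}[n^k]\ \subseteq\ \mathsf{IND}[t]\text{-}\mathsf{VAR}[2k+2],$$

with the second proved for time and word length $o(\sqrt n)$ (Immerman, 1989; 1999, Ch. 5). Immerman left the improvement of this simulation open. To the best of our knowledge, the factor of two has stood since.

The gap comes from *random access*. To describe a read, a formula names both the reader and the processor that wrote the value, at a cost of $k$ variables each. The same comparison of all pairs makes the circuits of Stockmeyer and Vishkin (1984) quadratic in the number of processors.

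Our approach has a parallel in a model with the same all-pairs operation, namely attention. Svete et al. (2026) analyze padded, looped transformers through their **volume**, the number of coordinates per position times the number of bits per coordinate. Their constant-width construction replaces a pointer spread over many low-precision coordinates by one held in a few high-precision coordinates. We use a similar exchange in both directions. We first split each variable into many short digits, so that an address can be rewritten a few digits at a time. Random access then needs only slightly more volume than one address. We finally pack the digits back into $k+2$ variables. We borrow the term *volume* from Svete et al., but none of their theorems is needed.

| Cost of simulating a CRAM | Previous | This paper | Lower bound |
|---|---|---|---|
| Variables for $n^k$ processors, time $n^{1/2-\eta}$ | $2k+2$ | $k+2$ | $k$ |
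| Variables for $n^k$ processors and cells, any time | $2k+O(1)$ | $k+2$ | $k+2$ |
| Wires for $P$ processors, constant time and depth | $\tilde O(P^2)$ | $P^{1+\varepsilon}$ | not $P^{1+o(1)}$ |

*Table 1: The cost of random access for machines with logarithmic word length.*

Existing routing methods do not give these bounds. Sorting networks and the multiselection circuits of Holmgren and Rothblum (2024) have nearly linear size but growing depth. Exact sorting is impossible in $\mathsf{AC}^0$ because it would compute parity (Furst et al., 1984). Fast approximate compaction algorithms (Goldberg and Zwick, 1995) run on machines that already have random access.

Closest in spirit are the uses of expanders for shared memory (Upfal and Wigderson, 1987) and for self-routing networks (Arora et al., 1996; Pippenger, 1996), which serve a fraction of the pending requests in each round. We follow that pattern, using the expanders of Kalev and Ta-Shma (2022). These let us finish in constantly many rounds and compute the wiring without copying an address.

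We establish the following results.

1. **Precision can replace variables.** A formula with fewer than $(k+1)m$ variables of about $(\log n)/m$ bits each can be rewritten with $k+2$ ordinary variables (§3).
2. **Random access needs little extra volume.** Lookup among records indexed by $a$ digits takes $a+O(\sqrt a)$ digits, where comparing all pairs takes $2a$ (§4).
3. **Variables count processors** up to an additive constant, and circuit size tracks processors up to an arbitrarily small loss in the exponent (§5).

All proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$ and fix an integer $k\ge1$. An input is a structure with universe $[n]$ and a fixed list of relations of arity at most $k$. Strings are the unary case.

**Machines.** A CRAM consists of synchronous processors running one finite program. Each has constantly many registers and initially knows $n$ and its own number. Words have $c\lceil\log n\rceil$ bits for a constant $c$. The instructions are copying, loading constants, addition, subtraction, multiplication, shifts, bitwise operations, conditional branches, and reading or writing shared memory at an address held in a register.

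Within a step, reads precede writes, and the lowest-numbered writer to a cell wins. The input relations are listed in lexicographic order in the first $O(n^k)$ cells, one bit per cell. All other cells start at zero. Processor $0$ halts the machine and gives the answer. The class $\mathsf{CRAM}[t]\text{-}\mathsf{PROC}[n^k]$ allows $O(t(n))$ steps and a constant multiple of $n^k$ processors.

**Logic.** Formulas may use the input relations, $=$, $\le$, and $\mathrm{BIT}(x,p)$, which says that bit $p$ of $x$ is one. Variables may be requantified. We count distinct variable names.

**Definition 2.1 (Iterated definitions).** An *iteration with $v$ variables* has finitely many auxiliary relations of arity less than $v$. They start empty and are updated simultaneously by fixed $v$-variable formulas. A query is in $\mathsf{ITER}[t]\text{-}\mathsf{VAR}[v]$ if such an iteration reaches a fixed point in $O(t(n))$ rounds, on which a $v$-variable sentence decides the query. It is in $\mathsf{IND}[t]\text{-}\mathsf{VAR}[v]$ if, in addition, the auxiliary relations occur only positively in the updates.

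The restriction on arity only strengthens our upper bounds. It gives $k+1$ variables $O(n^k)$ bits of memory, as in the characterization of space by Immerman (1991).

**Digits.** Let $B=2^b$ and $D=[B]$. Let $q$ be the largest prime below $B$, so that $q>B/2$, and identify $\mathbb F_q$ with $[q]\subseteq D$. An *array of dimension $d$* is a map $D^d\to D$. We fix a finite set $\mathcal G$ of elementary operations on at most three digits, listed in Appendix A.

**Definition 2.2 (Array programs).** An *array program* is a finite sequence of definitions, independent of $B$. Each defines an array $C$ from given or earlier arrays by one of three rules, where $g\in\mathcal G$:

1. *Local operation:* $C(\bar x)=x_i$, or $C(\bar x)=g(A_1(\bar x),A_2(\bar x),A_3(\bar x))$.
2. *Re-indexing:* $C(\bar x)=A(\bar x')$, where $\bar x'$ is a list of distinct coordinates of $\bar x$, or is $\bar x$ with one coordinate replaced by $g(x_i,x_j,x_l)$.
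3. *Minimum:* $C(\bar x)=\min_{z\in D}A(\bar x,z)$.

The program's **width** is the largest dimension of its arrays, its **precision** is $b$, and its **volume** is their product.

Re-indexing never depends on the contents of an array, so these programs have no built-in random access. A *record array* is a fixed-length tuple of arrays, one of which flags entries as *blank*. Entries are ordered lexicographically by index.

## 3 Precision Can Replace Variables

Over the universe of digits, width and number of variables differ by at most a constant.

**Lemma 3.1.** *There is an absolute constant $c_0$ with the following property. The graph of every array in a program of width $V$ is definable over $(D,\le,\mathrm{BIT})$, from the graphs of the given arrays, with $V+c_0$ variables. Each atom for a given array has distinct variables as arguments.*

We now return to the universe $[n]$. Fix a power of two $m>k$, and set

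$$\lambda=\lfloor\log_2(n-1)\rfloor,\qquad b=\lfloor\lambda/m\rfloor,\qquad\text{so that}\qquad B^m<n\le 2^mB^m. \tag{1}$$

For large $n$, every element of $[n]$ has $m+1$ digits in base $B$, and its top digit is below $2^m$. The *digit structure* of an input has universe $D$, the predicates $\le$ and $\mathrm{BIT}$, a unary predicate naming each digit of $n-1$, and the input relations with every element written as $m+1$ digits.

A *packed tuple* is $(U_1,\dots,U_{k+1})\in[B^m]^{k+1}$. We call its $(k+1)m$ digits *slots*. An auxiliary relation $R\subseteq D^e$ is represented by the set $R^*$ of packed tuples whose first $e$ slots lie in $R$.

**Lemma 3.2 (Packing).** *Let $\varphi$ be a formula over the digit structure and auxiliary relations, with variables $x_1,\dots,x_e$, where $e<(k+1)m$. Suppose that each input or auxiliary atom has distinct variables as arguments. There is a $(k+2)$-variable formula $\varphi^*$ over the original input such that, for large $n$, a packed tuple satisfies $\varphi^*$ exactly when its first $e$ slots satisfy $\varphi$. All auxiliary atoms of $\varphi^*$ have the form $R^*(U_1,\dots,U_{k+1})$, and positivity is preserved.*

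The use of pairing to save variables goes back to Tarski and Givant (1987). Here it shows that any array program whose volume stays a little below $(k+1)\log n$ fits into $k+2$ variables. Naming a processor already takes $k\log n$ bits, so random access must fit into the remainder.

## 4 Random Access Needs Little Extra Volume

### 4.1 Hashing in Place

View a key $f\in\mathbb F_q^L$ as a polynomial of degree less than $L$. For a *seed* $y\in\mathbb F_q$, let $h^\ell_y(f)\in\mathbb F_q^\ell$ list the $\ell$ lowest coefficients of $f(X+y)$. Call $f$ *blocked* in a set $S$ if, for every seed $y$, some other $g\in S$ has $h^\ell_y(g)=h^\ell_y(f)$.

**Lemma 4.1 (after Kalev and Ta-Shma, 2022).** *Fix $\ell,L\ge1$. For every sufficiently large prime $q$ and every $S\subseteq\mathbb F_q^L$ with $|S|\le q^{\ell-1}$, at most $q^{-1/(\ell+2)}|S|$ members of $S$ are blocked in $S$.*

Repeatedly removing the unblocked keys therefore empties $S$ in constantly many rounds. We also need a second property of this hash. The shift $f(X)\mapsto f(X+y)$ can be performed *in place*, one coefficient at a time. A formula can thus pass from an address to its hash without holding both.

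### 4.2 Lookup

In the *lookup problem of dimension $a$*, we are given a record array of *sources*, each blank or a key–value pair, and a record array of *queries*, each a key. Both have dimension $a$. Keys and values have any fixed number of digits. Each query must receive the first source with the same key, or blank if there is none.

**Intuition.** Suppose that random access is available within small blocks. Each block can then merge its duplicate keys and store the rest in hash tables. The tables are slightly larger than the block, and this padding resolves collisions. Now join $B^r$ blocks. An address in the larger block is determined by its seed, its hash, and $r$ further digits, so we can afford to try every completion. Each such level keeps one additional seed. With $a/r$ levels, the extra width is $O(r+a/r)$.

**Theorem 4.2 (Lookup).** *For all sufficiently large $B$, the lookup problem of dimension $a$ is solved by an array program of width at most $a+4\sqrt a+6$.*

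The lengths of keys and values affect the length of the program but not its width.

## 5 Variables Count Processors

### 5.1 Upper Bound

A machine step consists of local arithmetic and at most two lookups. Combining §3 and §4 gives our main result.

**Theorem 5.1.** *Let $k\ge1$.*

*(a) If $t(n)=O(n^{1/2-\eta})$ for some $0<\eta<1/2$, then*

$$\mathsf{CRAM}[t]\text{-}\mathsf{PROC}[n^k]\subseteq\mathsf{IND}[t]\text{-}\mathsf{VAR}[k+2].$$

*(b) For every $t$, a query decided in time $O(t)$ by a CRAM with $O(n^k)$ processors, all of whose addresses are $O(n^k)$, is in $\mathsf{ITER}[t]\text{-}\mathsf{VAR}[k+2]$.*

*(c) Every query in $\mathsf{CRAM}[1]\text{-}\mathsf{PROC}[n^k]$ is defined by a first-order sentence with $k+2$ variables.*

### 5.2 Lower Bounds

Elementary arguments show that little room remains.

**Proposition 5.2.** *Theorem 5.1(b) is false with $k+1$ in place of $k+2$. For $k\ge2$, parts (a) and (c) are false with $k-1$ in place of $k+2$.*

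### 5.3 Circuits

The same construction improves the simulation of Stockmeyer and Vishkin (1984). Circuits here have NOT gates and AND and OR gates of unbounded fan-in.

**Theorem 5.3.** *Fix a CRAM program and $\varepsilon>0$. Its computation for $T\ge1$ steps with $P$ processors, $P$ input words, and word length $O(\log P)$ is simulated by a circuit of depth $O(T)$ with $O(T(PT)^{1+\varepsilon})$ wires. If all addresses are $O(P)$, then $O(TP^{1+\varepsilon})$ wires suffice. For some program with $T=O(1)$, no constant-depth simulation has size $P^{1+o(1)}$.*

In particular, distinctness of $P$ words of $O(\log P)$ bits can be tested in constant depth with $O(P^{1+\varepsilon})$ wires, and $P$ simultaneous table reads have the same cost.

## 6 Discussion

**The role of precision.** The overhead in Theorem 4.2 is counted in digits. With $m$ digits per variable, it amounts to $O(\sqrt{k/m})$ variables. Lowering the precision therefore makes random access nearly free. The price is a larger constant factor in the size and quantifier depth of the formulas, which we have not optimized.

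**Consequences for attention.** A hard-attention head that matches keys performs a lookup. The circuit simulation of London and Kanade (2025), on which Svete et al. (2026) build, uses one padding symbol per wire or gate and fixes its attention pattern through positional encodings. Applied to Theorem 5.3, it performs exact lookup among $P$ keys in constant depth, with input-independent attention and $O(P^{1+\varepsilon})$ padding.

**What remains open.** We assume the usual logarithmic word length, while Immerman's simulation permits words of length $o(\sqrt n)$. Our time range in Theorem 5.1(a) is also slightly smaller than his $o(\sqrt n)$. For short running times, we locate the optimal number of variables only within $\{k,k+1,k+2\}$.

## 7 Conclusion

Describing shared memory does not require naming a reader and a writer at the same time. When addresses are split into short digits, they can be hashed and rewritten in place, and the resulting formulas can be packed into $k+2$ variables. The number of variables thus determines the exponent of the number of processors up to an additive constant.

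## References

Arora, S., Leighton, F. T., and Maggs, B. M. On-line algorithms for path selection in a nonblocking network. *SIAM J. Comput.*, 25(3), 1996.

Beame, P. and Machmouchi, W. The quantum query complexity of AC⁰. *Quantum Inf. Comput.*, 12(7–8), 2012.

Bun, M., Kothari, R., and Thaler, J. Quantum algorithms and approximating polynomials for composed functions with shared inputs. *Quantum*, 5, 2021.

Furst, M., Saxe, J. B., and Sipser, M. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 17, 1984.

Goldberg, T. and Zwick, U. Optimal deterministic approximate parallel prefix sums and their applications. In *ISTCS*, 1995.

Holmgren, J. and Rothblum, R. Linear-size Boolean circuits for multiselection. In *CCC*, 2024.

Immerman, N. Expressibility and parallel complexity. *SIAM J. Comput.*, 18(3), 1989.

Immerman, N. DSPACE[$n^k$] = VAR[$k+1$]. In *Structure in Complexity Theory*, 1991.

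Immerman, N. *Descriptive Complexity*. Springer, 1999.

Kalev, I. and Ta-Shma, A. Unbalanced expanders from multiplicity codes. In *APPROX/RANDOM*, 2022.

London, C. and Kanade, V. Pause tokens strictly increase the expressivity of constant-depth transformers. In *NeurIPS*, 2025.

Pippenger, N. Self-routing superconcentrators. *J. Comput. Syst. Sci.*, 52(1), 1996.

Stockmeyer, L. and Vishkin, U. Simulation of parallel random access machines by circuits. *SIAM J. Comput.*, 13(2), 1984.

Svete, A., Merrill, W., Cotterell, R., and Sabharwal, A. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. In *ICML*, 2026. arXiv:2605.30523.

Tarski, A. and Givant, S. *A Formalization of Set Theory without Variables*. AMS, 1987.

Upfal, E. and Wigderson, A. How to share memory in a distributed system. *J. ACM*, 34(1), 1987.

## A Gadgets

**Digit operations.** The set $\mathcal G$ consists of:

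- the constants $0$, $1$, $b$, $q$, and $B-1$;
- comparisons, if-then-else, and bitwise operations;
- the low and high digits of a sum or product, and subtraction modulo $B$;
- quotient, remainder, bit length, and $2^x\bmod B$;
- $(x+yz)\bmod q$ and $(x-yz)\bmod q$.

Addition and multiplication, including on numbers written as pairs of elements, are first-order definable from $\le$ and $\mathrm{BIT}$ (Immerman, 1999, §1.2). Hence each operation in $\mathcal G$ has a fixed definition over $(D,\le,\mathrm{BIT})$. Every register instruction on words with a fixed number of digits is a fixed sequence of these operations, by schoolbook arithmetic.

**Parallel copies.** To run a program for all values of $e$ further coordinates, add those coordinates to every array. The width grows by $e$.

**First nonblank entry.** Let $A(\bar x,z)$ be a record array. Define $z^*(\bar x)$ as the minimum over $z$ of the value that is $z$ at nonblank entries and $B-1$ elsewhere. Then, for each component of the record, minimize the value that is this component at $z=z^*(\bar x)$ and $B-1$ elsewhere. The result is the first nonblank record, or blank if there is none. For several coordinates, eliminate the least significant one first. The width does not grow.

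**Taylor shift.** The coefficients of $f(X)=\sum_{j<L}f_jX^j$ become those of $f(X+y)$ under Horner's assignments

$$f_j\leftarrow f_j+yf_{j+1}\pmod q,\qquad i=0,\dots,L-2,\quad j=L-2,\dots,i,$$

where $i$ is the outer loop. Subtracting instead of adding gives $f(X-y)$. On the components of a record, these assignments are local operations. On the coordinates of an array, they are re-indexings. Neither use adds coordinates beyond those already present and $y$.

## B Proofs

### B.1 Proof of Lemma 3.1

For each array $A$, we build a formula $\varphi_A(\bar x,u)$ expressing $A(\bar x)=u$. We use the variables $x_1,\dots,x_V,u,u_1,u_2,u_3$ and a fixed supply for the definitions of $\mathcal G$. Permuting the names of all variables does not change their number. This handles the first kind of re-indexing and lets us write $\varphi_A(\bar x,u_i)$.

A given array is an atom, and a coordinate array is $u=x_i$. A local operation, a replacement of coordinate $x_p$, and a minimum are respectively

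$$\exists u_1u_2u_3\Big(u=g(u_1,u_2,u_3)\wedge\bigwedge_i\varphi_{A_i}(\bar x,u_i)\Big),$$

$$\exists u_1\big(u_1=g(x_i,x_j,x_l)\wedge\exists x_p\,(x_p=u_1\wedge\varphi_A(\bar x,u))\big),$$

$$\exists x_{d+1}\,\varphi_A(\bar x,x_{d+1},u)\ \wedge\ \forall x_{d+1}\forall u_1\big(\varphi_A(\bar x,x_{d+1},u_1)\to u\le u_1\big).$$

Atoms for given arrays are changed only by permutations of names, so their arguments remain distinct. ∎

### B.2 Proof of Lemma 3.2

**Step 1: Extracting digits with three variables.** Call a unary or binary relation on $[n]$ *simple* if it has a three-variable definition from $\le$ and $\mathrm{BIT}$. Call an element simple if its singleton is simple. Quantifying one of three variables in a Boolean combination of simple relations yields a simple relation. In particular, simple relations are closed under composition.

Successor is simple, and hence so is $\mathrm{BIT}(x,p+1)$. The relation $y=\lfloor x/2\rfloor$ is defined by $\forall p\,(\mathrm{BIT}(y,p)\leftrightarrow\mathrm{BIT}(x,p+1))$. The element $\lambda$ is the highest set bit of the maximum element, and $b$ results from halving it $\log_2m$ times. Both are therefore simple.

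If $c$ is a simple element, then $y=x+c$ is simple. To see this, write $x_p,c_p,y_p$ for the bits at position $p$ and put $\kappa_p=x_p\oplus c_p\oplus y_p$. The equation holds exactly when $\kappa_0=0$ and $\kappa_{p+1}=\mathrm{maj}(x_p,c_p,\kappa_p)$ for every $p$. This condition quantifies only $p$ over a Boolean combination of simple relations.

It follows that $p\mapsto p+jb$ is simple for each fixed $j$. The elements $B$ and $B^m$, whose only set bits are at $b$ and $mb$, are simple too. So is the relation "$y$ is digit $j$ of $x$," defined by

$$y<B\ \wedge\ \forall p<b\ \big(\mathrm{BIT}(y,p)\leftrightarrow\mathrm{BIT}(x,p+jb)\big).$$

By composition, every numerical atom between two slots is simple, as are the predicates naming the digits of $n-1$. Since $k+2\ge3$, these atoms can be translated by reusing the variables $U_1,\dots,U_{k+1},Z$.

**Step 2: Quantifiers.** Suppose that $x$ is assigned to digit $j$ of $U_i$. Translate $\exists x\,\psi$ as

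$$\exists Z\,\big(Z<B^m\ \wedge\ Z\text{ agrees with }U_i\text{ outside digit }j\ \wedge\ \exists U_i\,(U_i=Z\wedge\psi^*)\big).$$

The two conditions on $Z$ are simple. Universal quantifiers are dual, and Boolean connectives are unchanged. Quantifying one slot and equating it to another also lets us *copy* a slot before evaluating a formula.

**Step 3: Relational atoms.** An atom has fewer arguments than there are slots, so some slot holds no argument. We can thus move the arguments into any prescribed distinct slots. Treat them in turn, and if a destination holds another argument, first copy that argument to a free slot.

For an auxiliary atom, move the arguments to the first slots and test $R^*(U_1,\dots,U_{k+1})$.

For an input atom, move the $m$ low digits of its $i$th element into $U_i$. Move the at most $k<m$ top digits into $U_{k+1}$. Take a disjunction over their possible values $e_i<2^m$. In each case, replace $U_i$ by $U_i+e_iB^m$ through $Z$, and test the original input relation. Each replacement is a composition of simple relations and fails if the sum is at least $n$.

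Correctness follows by induction on $\varphi$. No step changes the polarity of an auxiliary atom. ∎

### B.3 Proof of Lemma 4.1

We give the argument of Kalev and Ta-Shma (2022), specialized to our parameters. Put $d=\lfloor q^{\ell/(\ell+1)}\rfloor$ and $\Delta=(\ell+1)Ld$, and take $q$ large enough that $q>\max(\ell,L,\Delta)$. Define

$$\Gamma(f,y)=\big(y,f(y),f'(y),\dots,f^{(\ell-1)}(y)\big).$$

Since $q>\ell$, we have $h^\ell_y(f)=h^\ell_y(g)$ exactly when $\Gamma(f,y)=\Gamma(g,y)$.

**Step 1: Interpolation.** The set $\Gamma(S\times\mathbb F_q)$ has at most $q^\ell<(d+1)^{\ell+1}$ points. Some nonzero polynomial $E_0(X,Y_0,\dots,Y_{\ell-1})$ of degree at most $d$ in each variable therefore vanishes on it.

While $E_i$ contains a $Y$-variable, let $E_{i+1}$ be its partial derivative with respect to the highest-indexed one. This derivative is nonzero because $d<q$. The sequence ends with a nonzero polynomial in $X$ alone.

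Write $E_i[f]=E_i(X,f,f',\dots,f^{(\ell-1)})$, a polynomial of degree at most $\Delta$. For $f\in S$, the polynomial $E_0[f]$ has $q$ roots and is zero. Let $i(f)\ge1$ be the least index with $E_{i(f)}[f]\ne0$. Call $(f,y)$ *regular* if $E_{i(f)}[f](y)\ne0$. At most $\Delta|S|$ pairs are irregular.

**Step 2: Regular pairs have distinct images.** Suppose that regular pairs $(f,y)$ and $(g,y)$ have the same image $p$. Both $i(f)$ and $i(g)$ equal the least $i$ with $E_i(p)\ne0$. Put $E=E_{i-1}$ and let $Y_o$ be its highest-indexed variable. Then $E[f]=E[g]=0$. Changing one argument at a time gives

$$0=E[f]-E[g]=\sum_{j\le o}A_j(X)\,(f-g)^{(j)}(X),$$

where the divided differences $A_j$ are polynomials with $A_j(y)=(\partial E/\partial Y_j)(p)$. In particular, $A_o(y)=E_i(p)\ne0$.

If $f\ne g$, then $f-g$ vanishes at $y$ to some exact order $e$ with $\ell\le e<L<q$. The term $j=o$ vanishes to order exactly $e-o$, and every other term vanishes to higher order. The sum is then nonzero, a contradiction.

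**Step 3: Counting.** Each fiber of $\Gamma$ contains at most one regular pair. In a fiber of size at least two, at least half of the pairs are therefore irregular. Such fibers contain at most $2\Delta|S|$ pairs in total, and each blocked key contributes $q$ of them. The number of blocked keys is at most

$$2\Delta|S|/q\le2(\ell+1)L\,q^{-1/(\ell+1)}|S|\le q^{-1/(\ell+2)}|S|$$

for large $q$. ∎

### B.4 Proof of Theorem 4.2

Replace each digit of a key by its quotient and remainder modulo $q$, so that keys lie in $\mathbb F_q^L$ for a fixed $L$. Let $r=\lceil\sqrt a\rceil$, and raise the dimension to $r^2$ by adding coordinates that are ignored.

For $s\in\{0,r,2r,\dots,r^2\}$, put

$$K_s=\mathbb F_q^{s+2},\qquad W_s=s+s/r+r+2.$$

For large $B$, we have $B^s\le2^sq^s\le q^{s+1}$. Whenever a coordinate is meant to lie in $\mathbb F_q$, entries at which it does not are kept blank.

We construct two programs of width at most $W_s$ by induction on $s$, for records of every fixed length.

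- $\mathrm{Write}_s$ receives an array of dimension $s$ whose nonblank entries consist of an address in $K_s$ and a record. It returns the table on $K_s$ holding the first record sent to each address, or blank.
- $\mathrm{Read}_s$ receives a table on $K_s$ and an array of addresses of dimension $s$. It returns the table entry at each of those addresses.

For $s=0$ there is a single address. Both programs compare it with every index in $K_0$, and $\mathrm{Read}_0$ selects the matching entry. This takes width $2$.

**Step 1: From reading and writing to lookup.** Suppose that $\mathrm{Write}_s$ and $\mathrm{Read}_s$ are available, and abbreviate $h_y=h_y^{s+2}$. Given sources of dimension $s$, the program $\mathrm{Build}_s$ runs $\rho=(s+2)(s+4)$ rounds. Round $j$ does the following.

1. For all seeds $y$ in parallel, each remaining source with key $f$ writes its record to address $h_y(f)$. Call the resulting table $H_j(y,\cdot)$.
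2. For all $y$ in parallel, each such source reads $H_j(y,h_y(f))$.
3. A source becomes blank if, for some $y$, the record it read has its own key.

Sources with equal keys become blank together. The first remaining source sent to a cell is therefore the first original source with its key. A key survives a round only if it is blocked in the set of remaining keys. By Lemma 4.1 with $\ell=s+2$, at most $q^{s+1-\rho/(s+4)}<1$ keys survive all rounds. Hence:

- **(I1)** Each nonblank $H_j(y,z)$ is the first source with its key $f$, and $z=h_y(f)$.
- **(I2)** Every key among the sources occurs in some $H_j$.

The program $\mathrm{Find}_s$ answers queries of dimension $s$ from these tables. A query $f$ reads $H_j(y,h_y(f))$ for all $j$ and $y$, discards records with other keys, and keeps the first remaining record. By (I1) and (I2), this solves the lookup problem of dimension $s$.

The rounds are consecutive pieces of the program and need no coordinate. Only $y$ is added, so $\mathrm{Build}_s$ and $\mathrm{Find}_s$ have width at most $W_s+1$.

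**Step 2: Writing in dimension $s+r$.** Split an index into a block number $\beta\in D^r$, formed by its leading digits, and a position in $D^s$. Treat addresses $f\in K_{s+r}$ as keys, and run $\mathrm{Build}_s$ in all blocks in parallel. This takes width $W_s+r+1$ and yields tables $H_j(\beta,y,z)$.

Extend $z$ by $r$ ignored coordinates, and apply the Taylor shift to the resulting $s+r+2$ coordinates. These re-indexings produce

$$G_j(f,\beta,y)=H_j(\beta,y,h_y(f)),$$

of dimension $s+2r+3$. Blank every entry whose stored key differs from the index $f$. Select a nonblank entry over $j$ and $y$. By (I1) and (I2), this is the first record sent to $f$ from block $\beta$, if there is one. Selecting the first nonblank entry over $\beta$ completes $\mathrm{Write}_{s+r}$.

**Step 3: Reading in dimension $s+r$.** Let $M$ be a table on $K_{s+r}$. Run $\mathrm{Build}_s$ in each block, with the requested addresses as keys and with dummy values.

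By the inverse Taylor shift, form $M'(y,z,z')=M(f)$. Here $z\in K_s$, $z'\in\mathbb F_q^r$, and $f$ is the unique polynomial for which $f(X+y)$ has coefficients $(z,z')$.

For each $j$, form an array indexed by $(\beta,y,z,z')$, again of dimension $s+2r+3$. Its entry is $(f,M'(y,z,z'))$ if $H_j(\beta,y,z)$ holds a key $f$ whose shift by $y$ has coefficients $(z,z')$. Otherwise its entry is blank. This test is local.

By (I1), exactly one $z'$ passes the test for each nonblank cell of $H_j$. Selecting over $z'$ thus replaces the value stored with every key $f$ by $M(f)$. Running $\mathrm{Find}_s$ on the new tables in every block completes $\mathrm{Read}_{s+r}$, by (I2).

**Step 4: Width.** Steps 2 and 3 use width at most

$$\max(W_s+r+1,\ s+2r+3)=W_{s+r},$$

which completes the induction. Step 1 at $s=r^2$ then solves the lookup problem in width

$$W_{r^2}+1=(r+1)^2+2\le a+4\sqrt a+6.\qquad∎$$

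### B.5 Proof of Theorem 5.1

We use the parameters in (1) and choose $m$ at the end. It suffices to treat large $n$. Each of the finitely many smaller inputs can be described with $k+2$ variables using the order. We disable the iteration on those inputs and decide them in the final sentence.

**Step 1: Configurations as arrays.** Put $a_0=k(m+1)+1$. Since $B^{m+1}/n\to\infty$, any $O(n^k)$ processors or cells can be indexed by $D^{a_0}$. A word has a fixed number of digits, so the registers form a record array and register instructions are local operations. The word length and the number of processors are computed from the digits of $n-1$.

The input gives a source array of dimension $a_0$, indexed by a relation number and a tuple, with unused coordinates set to zero. A tuple in the relation contributes its memory address as key and $1$ as value. All other entries are blank. The address is computed by local word arithmetic.

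For (b), let $a=a_0$ and store memory as an array. One lookup in the input initializes it. A read is a lookup with the cells as sources and the processors as queries. A write is a lookup with the writing processors as sources and the cells as queries; a cell that receives blank keeps its value. Taking the first source implements the priority rule.

For (a), let $\theta=\lceil(1/2-\eta)(m+1)\rceil$ and $a=a_0+\theta$. For large $n$, $B^\theta$ exceeds the running time. Store a step counter and a log of address–value pairs, with $B^\theta$ rows of $B^{a_0}$ entries. The input occupies the last row. A write by processor $p$ at step $\tau\ge1$ goes to row $B^\theta-1-\tau$, column $p$, which needs only re-indexing and local operations. A read is a lookup in the log, with blank interpreted as zero. The first matching entry belongs to the latest write and, within that step, to the lowest-numbered processor.

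In both cases, we let halted configurations remain unchanged and give all configuration arrays dimension $a$. By Theorem 4.2 and Lemma 3.1, each configuration array $A$ has formulas $\mathrm{init}_A(\bar x,u)$ and $\mathrm{step}_A(\bar x,u)$ with $a+4\sqrt a+O(1)$ digit variables. The first defines its initial graph. The second defines its next graph from the current graphs $R_{A'}$.

**Step 2: Iteration.** Let $\mathrm{total}$ be $\bigwedge_A\forall\bar x\,\exists u\,R_A(\bar x,u)$. For (b), update $R_A$ by

$$(\neg\mathrm{total}\wedge\mathrm{init}_A)\vee(\mathrm{total}\wedge\mathrm{step}_A).$$

This reaches the halting configuration in $O(t)$ rounds and uses $km+O(\sqrt m)$ digit variables.

**Step 3: Positive induction.** For (a), add a time stamp $\bar\tau$ of $\theta$ digits to each $R_A$. Put $\mathrm{step}_A$ in negation normal form, and replace every $\neg R_{A'}(\bar\tau,\bar x,u)$ by

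$$\exists u'\,\big(u'\ne u\wedge R_{A'}(\bar\tau,\bar x,u')\big).$$

The resulting formula $\mathrm{step}_A^+$ is positive. It agrees with $\mathrm{step}_A$ whenever the relations at time $\bar\tau$ are graphs of functions. The formula $\mathrm{total}$, now referring to time $\bar\tau$, is positive as well. So is the test $\mathrm{running}$, which says that the halting flag at that time has value zero. Update $R_A(\bar\tau,\bar x,u)$ by

$$(\bar\tau=0\wedge\mathrm{init}_A)\ \vee\ \big(\bar\tau>0\wedge[\bar\tau:=\bar\tau-1](\mathrm{total}\wedge\mathrm{running}\wedge\mathrm{step}_A^+)\big).$$

The bracket denotes evaluation after decrementing $\bar\tau$. It is expressed by distinguishing the lowest nonzero digit and reassigning digits one at a time, as in §B.1, with $O(1)$ extra variables.

By induction, after round $j$ the relations contain exactly the configurations at times less than $j$, up to the halting time. Indeed, $\mathrm{total}$ fails at every time not yet reached, and $\mathrm{running}$ fails at the halting time. The induction closes in $O(t)$ rounds, and the final sentence asks whether some configuration accepts. The number of digit variables is

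$$a+\theta+4\sqrt a+O(1)=(k+1-2\eta)m+O(\sqrt m).$$

If a single inductive relation is preferred, one more digit can name the array $A$.

**Step 4: Packing.** The constants in the terms $O(\sqrt m)$ depend only on $k$. Choose a power of two $m>k$ for which the relevant count is below $(k+1)m$. Apply Lemma 3.2, assigning the arguments of the relations being defined to the first slots and restricting each update to packed tuples. The result has $k+2$ variables and auxiliary relations of arity $k+1$. It follows the digit iteration round by round and preserves positivity. This proves (a) and (b).

For (c), unroll the constantly many rounds of (a). Every auxiliary atom has the argument list $(U_1,\dots,U_{k+1})$, so substitution introduces no variables. ∎

### B.6 Proof of Proposition 5.2

An iteration with $k+1$ variables stores $O(n^k)$ bits, and each of its formulas can be evaluated in logarithmic additional space. On strings, it therefore decides a language in $\mathsf{DSPACE}[n^k]$. By the space hierarchy theorem, some language in $\mathsf{DSPACE}[n^k\log n]$ lies outside this class. A CRAM decides that language with $O(n^k)$ cells by packing $\Theta(\log n)$ tape symbols into each word. This proves the first claim.

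For the second, $n^k$ processors decide in constant time whether a $k$-ary input relation is nonempty. With fewer than $k$ variables, every atom of that relation repeats a variable. No such definition distinguishes the empty relation from $\{(0,1,\dots,k-1)\}$. ∎

### B.7 Proof of Theorem 5.3

**Upper bound.** Let $N=P(T+1)$ in the general case. When addresses are $O(P)$, let $N=O(P)$ bound the numbers of processors and cells. For a constant $a$, take $b=\lceil(\log_2N)/a\rceil$, so that $N\le B^a\le2^aN$. Words have a bounded number of digits.

Use the configuration arrays of §B.5, Step 1, with the $P$ input words as initial sources. Rounding the numbers of rows and columns up to powers of $B$ gives dimension at most $a+2$. By Theorem 4.2 and Lemma 3.1, initialization and each step are defined by formulas of bounded size with $a+O(\sqrt a)$ variables over $D$.

Introduce a gate for each subformula and each assignment to its free variables, hard-wiring the numerical atoms. Quantifiers become gates of fan-in $B$. One step then has constant depth and

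$$O\big(B^{a+O(\sqrt a)}\big)=O\big(N^{1+O(1/\sqrt a)}\big)$$

wires. Converting between binary digits and their graphs takes constant depth and $O(Bb)$ wires per digit. Choose $a$ large in terms of $\varepsilon$, and stack $T$ copies.

**Lower bound.** We use two published results.

- Deciding whether a map $[2N-2]\to[N]$ is onto requires $\Omega(N)$ bounded-error quantum queries (Beame and Machmouchi, 2012).
- For constant $d$, a function of $s$ bits computed by a depth-$d$ circuit with $O(s)$ AND, OR, and NOT gates has quantum query complexity $\tilde O(s^{1-2^{-d}})$ (Bun et al., 2021).

A CRAM with $P=O(N)$ processors decides surjectivity in constant time by marking the image and then looking for an unmarked cell. Suppose that a circuit of depth $d$ and size $s$, counting its inputs, does the same. After adding dummy inputs, the second result applies and gives $N=\tilde O(s^{1-2^{-d}})$. Hence $s\ge N^{1+2^{-d}}$ for large $N$. ∎
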